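# Maximizing Sum Rate and Minimizing MSE Beyond Quasi-Invertibility: Sharp Thresholds and Optimal Approximation for Power Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Chiang and Srikant showed that weighted sum rate maximization and weighted sum MSE minimization, with fixed beamformers and a total power constraint, become convex when a matrix $\mathbf B$ built from the channel has a nonnegative quasi-inverse. We determine how far this condition can be relaxed by scaling. Suppose only that $\tau\mathbf B$ has a nonnegative quasi-inverse, for a fixed rational $\tau<1$. For the sum rate, a convex program attains a fraction $\tau$ of the optimum and, with weights summing to one, loses at most $\log(1/\tau)$ nats. We prove that improving either guarantee by any constant is NP-hard. The sum MSE problem, in contrast, stays convex down to $\tau=1/2$ and is NP-hard below it. There we find the optimal approximation ratio for the MSE reduction, that is, one minus the weighted sum MSE. The lower bounds hold with equal weights, equal noise and a triangular interference matrix. They are reductions from Unique Games, and rely on the 2026 proof of the Unique Games Conjecture.

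*Index Terms*— Power control, Sum rate, MMSE, Quasi-inverse, Hardness of approximation, Unique Games.

## I. Introduction

We study power control for $L$ users who share a total power budget and treat interference as noise, as on a multiuser downlink with fixed beamformers. Sum rate maximization by power control is NP-hard in general [2]. Tan, Chiang and Srikant [1] found an algebraic condition that removes the difficulty. They combine the cross gains, the noise and the budget into one positive matrix $\mathbf B$. If its quasi-inverse $\mathbf I-(\mathbf I+\mathbf B)^{-1}$ is nonnegative, a change of variables makes both the weighted sum rate problem and the weighted sum mean squared error (MSE) problem convex.

Later work extended this approach to other constraints and derived convex relaxations and global methods from it [3], [4]. Cavalcante, Piotrowski and Stańczak [5] give spectral conditions for a convex rate region in more general networks, and Kuroda and Cavalcante [6] give a globally convergent algorithm under convexity. Convexity of MSE regions is studied in [7]. These results do not say what is computable when the condition of [1] fails by a small margin, and the general hardness results do not control that margin. We know of no earlier matching bounds in terms of it.

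We measure the margin by requiring that $\tau\mathbf B$ have a nonnegative quasi-inverse. A similar scale parameter appears in the theory of inverse M-matrices [8]. Every channel qualifies for some $\tau>0$, and [1] is the case $\tau=1$. For fixed $\tau\le1$ and weights summing to one, we obtain the following.

| Objective | Polynomial-time solvable for | Best guarantee for smaller $\tau$ |
|---|---|---|
| Weighted sum rate | $\tau=1$ | ratio $\tau$; additive loss $\log(1/\tau)$ |
| One minus weighted sum MSE | $\tau\ge1/2$ | ratio $\inf_{\gamma>0}\tau(1+1/\gamma)\log(1+\gamma/\tau)$ |

Each guarantee is attained to arbitrary accuracy by a convex program, and any constant improvement is NP-hard. Thus the condition of [1] has no slack in scale for the sum rate, and has a slack of exactly a factor of two for the sum MSE.

The algorithm is a short extension of [1]. The lower bounds are the main contribution. They start from the Unique Games problem of Khot [9], whose NP-hardness is proved in the recent preprint [10]. Without [10], they hold under the Unique Games Conjecture.

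Several ingredients come from earlier work. The encoding of labels and their decoding by influences follow [11]. Cyclic shifts of such encodings were used by Svensson [12] for vertex deletion problems. We also use the Friedland-Karlin inequality [13], the smoothing of a spectrum by heavy-tailed steps [14], and Austin's theorem on Lipschitz functions [15].

Section II sets up the problems, and Section III gives the algorithm. Sections IV and V show that its ratios and its additive loss are optimal. Section VI gives examples, Section VII concludes, and the Appendix contains the proofs.

Inequalities between vectors or matrices are entrywise, and logarithms are natural. On a finite set, $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to the uniform probability measure unless another law is indicated. Inputs are rational and written in binary.

## II. System Model

A channel consists of a nonnegative $L\times L$ matrix $\mathbf F$ with zero diagonal, a positive noise vector $\mathbf v$ and a budget $\bar P>0$. A power vector $\mathbf p\ge\mathbf 0$ is feasible if $\mathbf 1^\top\mathbf p\le\bar P$. As in [1], let

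$$\mathsf{SIR}_l(\mathbf p)=\frac{p_l}{(\mathbf{Fp})_l+v_l},\qquad \mathbf B=\mathbf F+(1/\bar P)\mathbf v\mathbf 1^\top. \tag{1}$$

Every such channel occurs on a downlink with $L$ antennas whose beamformers are fixed to the coordinate vectors.

A *utility* is an increasing concave function $U$ on $[0,\infty)$ with $U(0)=0$, $U'(0)=1$ and $U(\gamma)/\gamma\to0$ as $\gamma\to\infty$. For a probability vector $\mathbf w$, consider

$$\begin{array}{ll}\text{maximize}& f(\mathbf p)=\sum_l w_lU(\mathsf{SIR}_l(\mathbf p))\\ \text{subject to}&\mathbf 1^\top\mathbf p\le\bar P,\ \ \mathbf p\ge\mathbf 0,\end{array} \tag{2}$$

with optimal value $f^\star$. The choice $U(\gamma)=\log(1+\gamma)$ gives the weighted sum rate. The choice $U(\gamma)=\gamma/(1+\gamma)$ gives one minus the weighted sum MSE, which we call the *MSE reduction*.

## III. Power Control with a Scaled Quasi-Inverse

### A. Problem statement

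**Definition 1:** A channel belongs to $\mathcal C_\tau$ if $\mathbf Q=\mathbf I-(\mathbf I+\tau\mathbf B)^{-1}$ exists and is nonnegative.

We describe an SIR value $\gamma$ by $s=\log(1+\gamma/\tau)$. Accordingly, put

$$\phi(s)=U(\tau(e^s-1)), \tag{3}$$

and let $\mathcal S$ be the set of $\mathbf s\ge\mathbf 0$ for which some feasible $\mathbf p$ has $\mathsf{SIR}_l(\mathbf p)\ge\tau(e^{s_l}-1)$ for all $l$.

**Lemma 1:** The classes $\mathcal C_\tau$ grow as $\tau$ decreases, and every channel lies in one of them. For a channel in $\mathcal C_\tau$, the set $\mathcal S$ is convex.

The convexity comes from the change of variables in [1], applied to $\tau\mathbf B$.

### B. Algorithm and guarantees

Let $\hat\phi$ be the least concave majorant of $\phi$ on $[0,\infty)$.

**Algorithm 1 (Scaled Quasi-Inverse Relaxation):**

1) Maximize $\sum_lw_l\hat\phi(s_l)$ over $\mathbf s\in\mathcal S$, to within an additive error $\delta$.
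2) Find a feasible $\mathbf p$ that meets the SIR targets $\tau(e^{s_l}-1)$, by linear programming.

Define

$$\alpha(\tau)=\inf_{\gamma>0}\ \tau(1+1/\gamma)\log(1+\gamma/\tau). \tag{4}$$

**Theorem 1:** Fix a rational $\tau\in(0,1]$. On $\mathcal C_\tau$, for either objective below, Algorithm 1 can be implemented in time polynomial in the input size and $\log(1/\delta)$. Its output satisfies:

1) for the weighted sum rate, $f(\mathbf p)\ge\max\{\tau f^\star,\ f^\star-\log(1/\tau)\}-\delta$;
2) for the MSE reduction, $f(\mathbf p)\ge\alpha(\tau)f^\star-\delta$.

Moreover, $\alpha(\tau)=1$ if and only if $\tau\ge1/2$. In particular, the weighted sum MSE can be minimized to any accuracy on $\mathcal C_{1/2}$.

## IV. Optimality of the Approximation Ratios

### A. Unique games and triangular channels

A *unique game* is a bipartite multigraph with edge set $\mathcal E$. Each edge $e$ has a left endpoint $a_e$, a right endpoint $b_e$ and a permutation $\pi_e$ of $\{1,\dots,R\}$. A labeling $\ell$ of the vertices satisfies $e$ if $\ell(a_e)=\pi_e(\ell(b_e))$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

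**Unique Games Theorem ([10], Theorem 1.1):** For all $\zeta_1,\zeta_2\in(0,1/2)$, there are a constant $R$ and a polynomial-time reduction from 3SAT to unique games with $R$ labels. Satisfiable formulas give value at least $1-\zeta_1$, and unsatisfiable formulas give value at most $\zeta_2$.

Both of our reductions produce channels of the following kind.

**Lemma 2:** Let $\mathbf A\ge\mathbf 0$ be strictly triangular, with row and column sums at most one, and let $\eta>0$. For every $\bar P$, the channel

$$\mathbf F=\frac1\tau\sum_{k\ge1}\mathbf A^k,\qquad \mathbf v=\frac\eta\tau\mathbf 1 \tag{5}$$

belongs to $\mathcal C_\tau$. With $\mathbf z=(\mathbf I-\mathbf A)^{-1}\mathbf p$, it has $\mathsf{SIR}_l(\mathbf p)=\tau p_l/(\eta+(\mathbf{Az})_l)$.

We call (5), together with the weights $w_l=1/L$, a *triangular instance*.

### B. The lower bound

**Theorem 2:** Fix a utility $U$, rationals $\tau,T>0$, and $\delta\in(0,1)$. There are a constant $\epsilon>0$ and a polynomial-time reduction from 3SAT to triangular instances in $\mathcal C_\tau$ such that

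$$\begin{array}{ll}f^\star\ge(1-\delta)\,\epsilon\,\phi(T)/T&\text{for satisfiable formulas,}\\ f^\star\le(1+5\delta)\,\epsilon\,\tau&\text{for unsatisfiable formulas.}\end{array} \tag{6}$$

The supremum of $\phi(T)/T$ is $1$ for the sum rate with $\tau<1$, and is $\tau/\alpha(\tau)$ for the MSE reduction. Choosing $T$ to approach it gives the following.

**Corollary 1:** Fix a rational $\tau<1$. On triangular instances in $\mathcal C_\tau$, it is NP-hard to attain any constant fraction greater than $\tau$ of the optimal sum rate. If $\tau<1/2$, it is NP-hard to attain any constant fraction greater than $\alpha(\tau)$ of the optimal MSE reduction. It is then also NP-hard to minimize the weighted sum MSE to within some positive additive constant depending on $\tau$.

### C. Construction of the channel

The matrix $\mathbf A$ will describe a discounted random walk on the users. The interference at a user is then the power that the walk meets after leaving that user. A good labeling reveals a hidden phase that advances slowly around a cycle. We give power only to users at which the phase completes a turn, so the walk takes a long time to travel between active users. Without a good labeling, we show that the interference cannot drop abruptly across users often enough to be of any use.

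The constants are chosen in the order

$$m,\ \ \eta,\ \ C,\ \ n,\ \ h,\ \ M,\ \ N,\ \ \zeta. \tag{7}$$

Here $m,C,n,M,N$ are large integers and $\eta,h,\zeta$ are small positive rationals. Each may depend on $U,\tau,T,\delta$ and its predecessors, but not on $R$. We require $m\eta\le1$, and put $\epsilon=Th/m$ and $\beta=1-\epsilon$. Take a unique game with $\zeta_1=\zeta_2=\zeta$.

A *site* is a triple $y=(e,x,c)\in\mathcal E\times\mathbb Z_m^R\times\mathbb Z_N$. We call $c\in\{0,\dots,N-1\}$ its *layer*, and write $(x\circ\pi)_i=x_{\pi(i)}$. We define three doubly stochastic matrices on the sites.

1) *Drift.* Let $\mu$ be the law on $\mathbb Z_m$ with $\mu(1)=h$, with $\mu(j)=\eta h$ for $j\ne0,1$, and with the remaining mass at $0$. Thus $\mu(0)\ge1-2h$. The matrix $\mathbf S$ adds $\xi\sim\mu^{\otimes R}$ to $x$.

2) *Constraints.* The matrix $\boldsymbol\Pi_1$ moves to a uniform site $(e',x,c)$ with $a_{e'}=a_e$. The matrix $\boldsymbol\Pi_2$ moves to a uniform site $(e',x',c)$ with $b_{e'}=b_e$ and $x'\circ\pi_{e'}=x\circ\pi_e$. Put $\mathbf W=\boldsymbol\Pi_1\boldsymbol\Pi_2\boldsymbol\Pi_1$.

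3) *Layers.* Let $X$ be the positive integer random variable with generating function $\mathbb E\,\omega^X=1-\sqrt{1-\omega}$. Its probabilities are rational. Choose $M$ with $\Pr(X>M)\le\epsilon/2$. The matrix $\mathbf H$ adds $\min(X,M)$ to $c$ modulo $N$, where $N>M$.

Fix a finite list in which each $\xi\in\mathbb Z_m^R$ has relative frequency $\mu^{\otimes R}(\xi)$. There is one user $l$ for each site $(e,x,c)$ and each entry $\xi$ of the list. Its two *ends* are

$$l^-=(e,x,c),\qquad l^+=(e,x+\xi,c).$$

From user $l$, the walk takes one $\mathbf{WH}$ step from $l^+$ to a site $y'$, and then picks a uniform user $l'$ with $l'^-=y'$. Its transition matrix is doubly stochastic. Let $\tilde{\mathbf A}$ be $\beta$ times that matrix.

Obtain $\mathbf A$ from $\tilde{\mathbf A}$ by deleting the transitions in which the layer wraps around. When users are ordered by layer, $\mathbf A$ is strictly triangular. The instance is (5) with $\bar P=\epsilon L$. It has $O(|\mathcal E|)$ users and is computable in polynomial time.

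### D. Analysis of the channel

The next five lemmas hold for a suitable choice of the constants (7).

**Lemma 3:** If the game has value at least $1-\zeta$, then $f^\star\ge(1-\delta)\epsilon\phi(T)/T$.

For the converse, we first pass to bounded powers and restore the deleted transitions. Write $\psi(a)=1/(\eta+a)$.

**Lemma 4:** There is a vector $\mathbf 0\le\mathbf z\le C\mathbf 1$ such that $\mathbf p=\mathbf z-\tilde{\mathbf A}\mathbf z$ is nonnegative, $\mathbb Ep_l\le\epsilon$, and

$$f^\star\le\tau\,\mathbb E\big[p_l\,\psi((\tilde{\mathbf A}\mathbf z)_l)\big]+3\delta\tau\epsilon. \tag{8}$$

Let $u(y)$ and $q(y)$ be the averages of $z_l$ and $p_l$ over the users with $l^-=y$. Put $\mathbf P=\mathbf{SWH}$, $\mathbf K=\beta\mathbf P$ and $u_t=\mathbf K^tu$. Then $q=u-\mathbf Ku$, and so

$$0\le q\le C,\quad \mathbb Eq\le\epsilon,\quad 0\le u_t\le C,\quad u_t-u_{t+1}=\mathbf K^tq\ge0. \tag{9}$$

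**Lemma 5:** The matrix $\mathbf K$ is normal. Its eigenvalues satisfy $|1-\lambda|\le D(1-|\lambda|)$, where $D=10/(m\eta)$.

*Remark 1:* It is essential that $D$ does not depend on $h$. This is why the layers advance by heavy-tailed steps. With unit steps, the layer would itself be a usable phase, whatever the value of the game.

**Lemma 6:** Let $t_j=n^{3^j}$. For some $r\in\{t_1,\dots,t_n\}$, we have $\langle q,\psi(u_r)\rangle\le(1+\delta)\epsilon$.

Lemma 6 concerns the end $l^-$, whereas interference is measured at $l^+$. To compare the two, put

$$g=\beta\mathbf{WH}u_{r-1},\qquad Z_l=g(l^+)-u_r(l^-). \tag{10}$$

**Lemma 7:** If the game has value at most $\zeta$, then $\mathbb EZ_l^4\le\delta^4\eta^8\epsilon/C$.

Theorem 2 follows from these lemmas by Hölder's inequality.

*Remark 2:* Equal powers give every user an SIR of at least $\tau\epsilon/(1+\eta)$. Hence, on the unsatisfiable side of (6), the max-min SIR allocation studied in [1] is already nearly optimal.

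## V. Optimality of the Additive Loss

### A. The lower bound

The instances of Section IV have a small rate per user. At high rates, the additive guarantee of Theorem 1 is the stronger one. A different construction shows that it is optimal too.

**Theorem 3:** Fix a rational $\tau\in(0,1)$ and $\delta>0$. There is a polynomial-time reduction from 3SAT that outputs a triangular instance in $\mathcal C_\tau$ and a number $\Lambda$, such that the optimal weighted sum rate satisfies

$$\begin{array}{ll}f^\star\ge\Lambda-\delta&\text{for satisfiable formulas,}\\ f^\star\le\Lambda-\log(1/\tau)+\delta&\text{for unsatisfiable formulas.}\end{array} \tag{11}$$

Hence, for every constant $c<\log(1/\tau)$, it is NP-hard to find powers that lose at most $c$ nats per user.

### B. Construction of the channel

We choose all constants afresh. We need games whose degrees do not depend on $\zeta_1$. The standard degree reduction of [16] provides them.

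**Lemma 8:** In the Unique Games Theorem, the degrees can be bounded by a constant $\bar d$ that depends only on $\zeta_2$.

Fix a large integer $k$, and put $m=90k^3$ and $\kappa=k^2/m$. Let $Y=\mathcal E\times\mathbb Z_m^R$. Call $(e,x)$ and $(e',x')$ *adjacent* if one of the following holds:

- $e=e'$ and $x-x'\in\{-1,0,1\}^R$;
- $a_e=a_{e'}$ and $x=x'$;
- $b_e=b_{e'}$ and $x\circ\pi_e=x'\circ\pi_{e'}$.

A function on $Y$ is *$\kappa$-smooth* if it differs by at most $\kappa$ at adjacent points. Let $\sigma(e,x)=(e,x+(m/k)\mathbf 1)$.

**Lemma 9:** Let $\zeta_2$ be small in terms of $k$, and let $\zeta_1$ be small in terms of $k$ and $\bar d$.

1) If the value is at least $1-\zeta_1$, there is a $\kappa$-smooth $\chi:Y\to[0,k]$ with $\chi(\sigma y)\le\chi(y)+1$ for all $y$. Equality holds for all but a fraction $3/k$ of the points.
2) If the value is at most $\zeta_2$, every $3\kappa$-smooth $\chi$ satisfies $\mathbb E|\chi(\sigma y)-\chi(y)|\le1/k$.

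Put $n=|Y|$, $N=n^3$ and $\Lambda=n^2\log2$. By taking disjoint copies of the game, we may assume that $n$ is large. The users are the pairs $(y,c)\in Y\times\{1,\dots,N\}$. Row $(y,c)$ of $\mathbf A$ has the following nonzero entries, in the columns that exist:

- $e^{-\Lambda}$ in column $(\sigma y,c+1)$;
- $e^{-(1+2\kappa)\Lambda}$ in every other column $(y',c')$ with $y'$ adjacent to $\sigma y$ and $c'\in\{c+1,c+2\}$.

The row and column sums are at most $1/2$. The instance is (5) with $\eta=1$ and $\bar P=2Le^{(k+2)\Lambda}$. Since $m$ divides $n$, all of these numbers are rational and have polynomial length.

## VI. Examples

*Example 1:* For two users, direct inversion shows that membership in $\mathcal C_\tau$ means

$$\tau(F_{12}F_{21}\bar P+F_{12}v_2+F_{21}v_1)\le\min\{v_1,v_2\}.$$

Take $F_{12}=F_{21}=0.1$ and $\mathbf v=\mathbf 1$. The condition of [1] holds for $\bar P\le80$, while Theorem 1 solves the sum MSE problem for $\bar P\le180$. Below the threshold, the optimal ratios (4) include $\alpha(1/4)\approx0.805$ and $\alpha(1/10)\approx0.456$.

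*Example 2:* Practical codes are often modeled by the rate $\log(1+\mathsf{SIR}/\Gamma)$, with a fixed gap $\Gamma>1$, which we take to be rational. This is the Shannon rate of the channel $(\Gamma\mathbf F,\Gamma\mathbf v,\bar P)$. That channel lies in $\mathcal C_{1/\Gamma}$ exactly when the original one lies in $\mathcal C_1$. So, on the very class treated in [1], any coding gap makes sum rate maximization NP-hard. The optimal ratio is $1/\Gamma$, and the optimal additive loss is $\log\Gamma$.

## VII. Conclusion

For power control with fixed beamformers, scaled quasi-invertibility has a sharp complexity threshold at $\tau=1$ for the weighted sum rate and at $\tau=1/2$ for the weighted sum MSE. Past these thresholds, unless P = NP, one convex relaxation gives the best constant ratios for the sum rate and the MSE reduction, and the best constant additive loss for the sum rate. These are worst-case statements over $\mathcal C_\tau$, and they leave room for other tractable structures. We have not determined the best ratio for the sum MSE itself, as a minimization objective, when $\tau<1/2$.

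## VIII. Appendix

### A. Proof of Lemma 1

The positive vector $\mathbf z=(\mathbf I+\tau\mathbf B)\mathbf 1$ has $\mathbf{Qz}=\mathbf z-\mathbf 1$, so the spectral radius of $\mathbf Q$ is less than one. For $0<\theta<1$, the quasi-inverse of $\theta\tau\mathbf B$ is $\theta\mathbf Q(\mathbf I-(1-\theta)\mathbf Q)^{-1}\ge\mathbf 0$. Also $\mathbf Q=\tau\mathbf B+O(\tau^2)$ is positive for small $\tau$.

We claim that $\mathbf s\ge\mathbf 0$ lies in $\mathcal S$ exactly when some $\mathbf z>\mathbf 0$ satisfies

$$e^{s_l}(\mathbf{Qz})_l\le z_l\quad\text{for all }l. \tag{12}$$

Scaling powers up does not lower any SIR, so we may assume that $\mathbf 1^\top\mathbf p=\bar P$. Then $\mathbf z=(\mathbf I+\tau\mathbf B)\mathbf p$ has $\mathbf{Qz}=\tau\mathbf{Bp}$, and

$$z_l/(\mathbf{Qz})_l=1+\mathsf{SIR}_l(\mathbf p)/\tau.$$

Conversely, (12) makes $\mathbf p=\mathbf z-\mathbf{Qz}$ nonnegative and nonzero. After scaling it to total power $\bar P$, the same identity applies. The constraints (12) are convex in $(\mathbf s,\log\mathbf z)$ after taking logarithms, so $\mathcal S$ is convex. ■

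### B. Proof of Theorem 1

The optimum in Step 1 is at least $f^\star$, and Step 2 gives $f(\mathbf p)\ge\sum_lw_l\phi(s_l)$. It therefore suffices to compare $\phi$ with $\hat\phi$.

For the sum rate,

$$\phi(s)=\log(1-\tau+\tau e^s)=s+\log(\tau+(1-\tau)e^{-s}). \tag{13}$$

Hence $s+\log\tau\le\phi(s)\le s$ and $\hat\phi(s)=s$. Concavity of the logarithm also gives $\phi(s)\ge\tau s$.

For the MSE reduction, $\phi'(0)=\tau$, $\alpha(\tau)=\inf_{s>0}\tau s/\phi(s)$, and

$$\phi''(s)=\frac{\tau e^s(1-\tau-\tau e^s)}{(1-\tau+\tau e^s)^3}.$$

If $\tau\ge1/2$, then $\phi$ is concave, so $\hat\phi=\phi$ and $\alpha(\tau)=1$.

If $\tau<1/2$, the function $s\phi'-\phi$ has derivative $s\phi''$. It rises from $0$ and then falls to $-1$, so it has a single positive zero $s^*$, which lies in the concave part of $\phi$. On $(0,s^*]$, the ratio $\phi(s)/s$ increases from $\tau$ to its maximum $\tau/\alpha(\tau)$. Thus $\alpha(\tau)<1$. The majorant $\hat\phi$ equals $\tau s/\alpha(\tau)$ up to $s^*$ and equals $\phi$ afterwards. Hence $\phi\ge\alpha(\tau)\hat\phi$.

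For the running time, equal powers show that $\mathcal S$ contains a cube whose side is at least inverse exponential in the input size. The bound $\mathsf{SIR}_l\le\bar P/v_l$ gives an enclosing cube. Weak membership in $\mathcal S$ is decided by a linear program after rounding the SIR targets, and $\hat\phi$ can be evaluated to any precision. The ellipsoid method for a convex body with a weak membership oracle [17, Sec. 4.3] therefore performs Step 1 in polynomial time. In Step 2 we round the targets down and absorb the error in $\delta$. ■

### C. Proof of Lemma 2

Put $\theta=\eta/\bar P$. Then $\mathbf I+\tau\mathbf B=(\mathbf I-\mathbf A)^{-1}+\theta\mathbf{11}^\top$. The vectors $\mathbf a=(\mathbf I-\mathbf A)\mathbf 1$ and $\mathbf b=(\mathbf I-\mathbf A)^\top\mathbf 1$ are nonnegative. The Sherman-Morrison formula gives

$$\mathbf Q=\mathbf A+\frac{\theta\,\mathbf{ab}^\top}{1+\theta\,\mathbf 1^\top\mathbf a}\ge\mathbf 0.$$

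Finally, $\mathbf F$ has zero diagonal and $\tau\mathbf{Fp}=\mathbf{Az}$. ■

### D. Proof of Lemma 3

Let $\ell$ satisfy a fraction at least $1-\zeta$ of the edges. Define the *phase* of $(e,x,c)$ to be $x_{\ell(a_e)}$. Call a user *active* if $l^-$ has phase $-1$ and $l^+$ has phase $0$. For each edge, a fraction $h/m$ of its users is active. Give the active users power $T$ and the others power zero. This uses the budget exactly.

Start the undeleted walk at an active user $l$. A $\mathbf W$ step preserves the phase if the two edges of its $\boldsymbol\Pi_2$ move are satisfied. Otherwise, call the step *bad*. Put

$$b_l=\sum_{t\ge1}\beta^t\Pr(\text{one of the first }t\text{ steps is bad}).$$

The edge of a uniform active user is uniform, and it stays uniform along the walk. So the average of $b_l$ over active users is at most $\sum_t2t\zeta\beta^t\le2\zeta/\epsilon^2$. For small $\zeta$, all but a fraction $\eta$ of the active users have $Tb_l\le\eta$.

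The phase increments across the successive users of the walk are independent with law $\mu$. Until a bad step occurs, they are the only changes of phase. Since $\mathbf A\le\tilde{\mathbf A}$,

$$(\mathbf{Az})_l\le T(G+b_l),\qquad G=h\sum_{t\ge1}\beta^t\mu^{*(t-1)}(-1).$$

Let $\omega$ range over the $m$th roots of unity, and put $\hat\mu(\omega)=\sum_j\mu(j)\omega^j$. By Fourier inversion, as $\eta,h\to0$ with $m$ fixed,

$$G=\frac{\beta h}{m}\sum_\omega\frac{\omega}{1-\beta\hat\mu(\omega)}\ \longrightarrow\ \frac1m\sum_\omega\frac{\omega}{1+T/m-\omega}=\frac1{(1+T/m)^m-1}.$$

The last expression tends to $1/(e^T-1)$ as $m\to\infty$. We have shown that

$$f^\star\ge(1-\eta)\,\frac\epsilon T\,U\!\left(\frac{\tau T}{2\eta+TG}\right).$$

This is at least $(1-\delta)\epsilon\phi(T)/T$ for large $m$ and all sufficiently small $\eta$ and $h$. ■

### E. Proof of Lemma 4

Start with an optimal $\mathbf p$. We make three changes, each of which costs at most $\delta\tau\epsilon$.

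First, silence the users with $p_l>C/2$. This does not hurt the others. Since $U(\gamma)/\gamma$ is nonincreasing, the loss is at most $\epsilon\,(2/C)\,U(\tau C/(2\eta))$. This is small enough for large $C$.

Second, replace $\mathbf A$ by $\tilde{\mathbf A}$ in the SIR formula of Lemma 2. From a uniform start, the walk wraps around within $t$ steps with probability at most $tM/N$. The mean of $(\mathbf{Az})_l$ therefore rises by at most

$$\sum_tC\beta^t\,tM/N\le CM/(N\epsilon^2).$$

As $U$ is 1-Lipschitz, the loss is at most $\tau C^2M/(\eta^2\epsilon^2N)$. This is small enough for large $N$.

Third, let $\mathbf z=(\mathbf I-\tilde{\mathbf A})^{-1}\mathbf p$, $z_l'=\min(z_l,C)$ and $\mathbf p'=\mathbf z'-\tilde{\mathbf A}\mathbf z'$. We have $\tilde{\mathbf A}\mathbf z'\le\mathbf z$ and $\tilde{\mathbf A}\mathbf z'\le C\mathbf 1$, so $\mathbf p'\ge\mathbf 0$. Also

$$\mathbb Ep'_l=\epsilon\,\mathbb Ez'_l\le\epsilon\,\mathbb Ez_l=\mathbb Ep_l\le\epsilon.$$

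A user with $z_l\le C$ has no less power and no more interference than before. A user with $z_l>C$ had $(\tilde{\mathbf A}\mathbf z)_l>C/2$. Such users contributed at most $2\tau\epsilon/C$ in total, which is small enough if $C\ge2/\delta$.

The bound $U(\gamma)\le\gamma$ now gives (8) for $\mathbf z'$. ■

### F. Proof of Lemma 5

The matrices $\boldsymbol\Pi_1,\boldsymbol\Pi_2$ are orthogonal projections. So $\mathbf W$ is symmetric, with spectrum in $[0,1]$. The projections commute with $\mathbf S$, because $\mu^{\otimes R}$ is invariant under permutations of the coordinates. The matrices $\mathbf S$ and $\mathbf H$ are convolutions, and $\mathbf H$ acts only on the layer. Thus $\mathbf S,\mathbf W,\mathbf H$ are commuting normal matrices.

The region $\{\lambda:|1-\lambda|\le D(1-|\lambda|)\}$ contains $[0,1]$. It is closed under multiplication, since

$$|1-\lambda\lambda'|\le|1-\lambda|+|\lambda|\,|1-\lambda'|\le D(1-|\lambda\lambda'|).$$

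So it suffices to treat $\mathbf S$ and $\beta\mathbf H$ separately.

The eigenvalues of $\mathbf S$ are products of numbers $\hat\mu(\omega)$. For $\omega\ne1$, we have $|1-\hat\mu(\omega)|\le4h$. We also have $|\hat\mu(\omega)|\le1-m\eta h$, because $\mu\ge\eta h$ everywhere. These numbers therefore lie in the region.

An eigenvalue $\lambda$ of $\mathbf H$ is within $\epsilon$ of some $\lambda_0=1-a$, where $a=\sqrt{1-\omega}$ and $|\omega|=1$. Here $|a|\le\sqrt2$, $\operatorname{Re}a\ge|a|/\sqrt2$ and $|1-a|\,|1+a|=1$. Hence

$$1-|\lambda_0|\ge\frac{\operatorname{Re}a}{1+\operatorname{Re}a}\ge\frac{|1-\lambda_0|}4.$$

It follows that $|1-\beta\lambda|\le6\epsilon+4(1-|\lambda|)\le10(1-\beta|\lambda|)$. ■

### G. Proof of Lemma 6

Let $c_\lambda$ be the squared norm of the component of $u$ in the $\lambda$-eigenspace of $\mathbf K$. By Lemma 5 and (9),

$$\sum_\lambda c_\lambda|1-\lambda|\le D\sum_\lambda c_\lambda(1-\operatorname{Re}\lambda)=D\langle q,u\rangle\le DC\epsilon. \tag{14}$$

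For each eigenvalue, $\sum_j|\lambda^{t_j}-\lambda^{t_{j+1}}|\le|1-\lambda|/(1-|\lambda|)\le D$. Therefore

$$\sum_{j=0}^{n-1}\langle\mathbf K^{t_j}q,\ u_{t_j}-u_{t_{j+1}}\rangle\le D^2C\epsilon.$$

Choose $t=t_j$ and $r=t_{j+1}=t^3$ such that

$$\langle\mathbf K^tq,\ u_t-u_r\rangle\le D^2C\epsilon/n. \tag{15}$$

Since $|1-\lambda|\,|\lambda|^{2r}\le D/r$, (14) also gives $\|(\mathbf I-\mathbf K)u_r\|_2^2\le D^2C\epsilon/r$. Put $\mathbf V=(\mathbf P^\top)^t$. As $\mathbf P$ is a normal contraction,

$$\|\mathbf Vu_r-u_r\|_2\le t\,\|(\mathbf I-\mathbf P)u_r\|_2\le t\big(D\sqrt{C\epsilon/r}+C\epsilon\big). \tag{16}$$

For every positive function $\varphi$, Jensen's inequality gives

$$\mathbb E[\mathbf P\varphi/\varphi]\ge\exp\mathbb E[\mathbf P\log\varphi-\log\varphi]=1.$$

This is the doubly stochastic case of the Friedland-Karlin inequality [13]. Take $\varphi=\eta+u_t$. Since $\varphi-\mathbf K\varphi\ge\mathbf K^tq$, we get $\langle\mathbf K^tq,\psi(u_t)\rangle\le\epsilon$. By convexity of $\psi$,

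$$\langle q,\psi(\mathbf Vu_t)\rangle\le\langle q,\mathbf V\psi(u_t)\rangle\le\beta^{-t}\epsilon. \tag{17}$$

The function $\psi$ is $\eta^{-2}$-Lipschitz on $[0,\infty)$, and $u_t\ge u_r$. So

$$\psi(u_r)\le\psi(\mathbf Vu_t)+\eta^{-2}\mathbf V(u_t-u_r)+\eta^{-2}|\mathbf Vu_r-u_r|.$$

Take the inner product with $q$, and use (15)–(17), $\|q\|_2^2\le C\epsilon$ and $t/\sqrt r\le1/\sqrt n$. This yields

$$\frac{\langle q,\psi(u_r)\rangle}{\epsilon}\le\beta^{-t}\Big(1+\frac{D^2C}{\eta^2n}\Big)+\frac{DC}{\eta^2\sqrt n}+\frac{t\,C^{3/2}\sqrt\epsilon}{\eta^2}.$$

Since $t\le t_n$, the right side is at most $1+\delta$ when $n$ is large and $h$ is then small. ■

### H. Proof of Lemma 7

Assume that $h\le1/(4t_n)$. For a function $\varphi$ of $x\in\mathbb Z_m^R$, let $\Delta_{ij}\varphi(x)$ be the change in $\varphi$ when $j$ is added to $x_i$. Sums over $j$ exclude $j=0$.

*Step 1: a gradient bound.* If $0\le\varphi\le C$ and $1\le k\le t_n$, then at every point

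$$\sum_{i,j}\mu(j)\,(\Delta_{ij}\mathbf S^k\varphi)^2\le\frac{4C^2}{\eta k}. \tag{18}$$

To see this, put $\nu=\mu^{*k}$. Then $\nu(0)\ge1/2$, and $\nu(j)\ge k\mu(j)\mu(0)^{k-1}$ for $j\ne0$. So every value of $\nu$ is at least $k\eta h/2$. For $\xi\sim\nu^{\otimes R}$,

$$\Delta_{ij}\mathbf S^k\varphi(x)=\mathbb E\Big[\varphi(x+\xi)\Big(\frac{\nu(\xi_i-j)}{\nu(\xi_i)}-1\Big)\Big].$$

For fixed $j$, the factors in parentheses are independent across $i$. They have mean zero and variance at most $2/(k\eta h)$. Bessel's inequality gives $\sum_i(\Delta_{ij}\mathbf S^k\varphi)^2\le2C^2/(k\eta h)$. Since $\sum_j\mu(j)\le2h$, (18) follows.

By commutation, $g=\mathbf S^{r-1}\mathbf W\varphi_0$ for a function $0\le\varphi_0\le C$ on the sites. Thus

$$\sum_{i,j}\mu(j)(\Delta_{ij}g)^2\le\Gamma_r:=\frac{4C^2}{\eta(r-1)}.$$

*Step 2: the fourth moment.* For $\xi\sim\mu^{\otimes R}$ and any function $\Phi$,

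$$\operatorname{Var}\Phi(\xi)\le2\sum_{i,j}\mu(j)\,\mathbb E(\Delta_{ij}\Phi(\xi))^2. \tag{19}$$

Indeed, the Efron-Stein inequality bounds the variance by the sum of the expected variances in the single coordinates. The variance in coordinate $i$ is at most $\sum_j\mu(j)(\Delta_{ij}\Phi)^2$ evaluated at $\xi_i=0$. Finally, $\xi_i=0$ has probability at least $1/2$.

Fix the site $l^-$ and regard $Z$ as a function of $\xi$. It has mean zero because $\mathbf Sg=u_r$. By (19), $\mathbb E_\xi Z^2\le2\Gamma_r$. Now apply (19) to $Z^2$, using

$$(\Delta_{ij}(Z^2))^2\le8Z^2(\Delta_{ij}g)^2+2(\Delta_{ij}g)^4.$$

Adding $(\mathbb E_\xi Z^2)^2$ and averaging over sites gives

$$\mathbb EZ^4\le18\Gamma_r\,\mathbb EZ^2+4\Theta,\qquad\Theta=\sum_{i,j}\mu(j)\,\mathbb E(\Delta_{ij}g)^4.$$

By (9),

$$\mathbb EZ^2=\|g\|_2^2-\|u_r\|_2^2\le\|u_{r-1}\|_2^2-\|u_r\|_2^2\le2C\epsilon.$$

Since $r-1\ge n$, we obtain

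$$\mathbb EZ^4\le\frac{144C^3}{\eta n}\,\epsilon+4\Theta. \tag{20}$$

*Step 3: decoding a labeling.* Fix a layer. Put $g'=\mathbf S^{r-2}\mathbf W\varphi_0$, so that $g=\mathbf Sg'$. These two functions have the form $g'_{a_e}(x)$ and $g_{a_e}(x)$. The function $\mathbf S^{r-2}\boldsymbol\Pi_2\boldsymbol\Pi_1\varphi_0$ has the form $G_{b_e}(x\circ\pi_e)$, and

$$g'_a(x)=\mathbb E_{e:\,a_e=a}\,G_{b_e}(x\circ\pi_e).$$

Define $\operatorname{Inf}_i(\varphi)=\sum_j\mu(j)\|\Delta_{ij}\varphi\|_2^2$. By (18), the influences of each $g'_a$ and each $G_b$ sum to at most $\Gamma_0=4C^2/\eta$. By convexity,

$$\operatorname{Inf}_i(g'_a)\le\mathbb E_{e:\,a_e=a}\operatorname{Inf}_{\pi_e^{-1}(i)}(G_{b_e}).$$

Label each left vertex $a$ by a coordinate of largest influence in $g'_a$. Give each right vertex $b$ the label $i$ with probability at least $\operatorname{Inf}_i(G_b)/\Gamma_0$. The expected fraction of satisfied edges is at most $\zeta$, and so

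$$\mathbb E_e\max_i\operatorname{Inf}_i(g'_{a_e})\le\Gamma_0\zeta. \tag{21}$$

*Step 4: hypercontractivity.* Consider the operator on $\mathbb Z_m^R$ that keeps each coordinate with probability $\varrho$ and otherwise resamples it uniformly. The General Hypercontractivity Theorem [18, Ch. 10] states that it is a contraction from $L^2$ to $L^{2+\theta}$ whenever

$$\varrho\le(1+\theta)^{-1/2}\,m^{-\theta/(4+2\theta)}.$$

The matrix $\mathbf S$ is this operator, with $\varrho=1-m\eta h$, composed with a convolution by a probability measure. Hence $\|\Delta_{ij}g_a\|_{2+\theta}\le\|\Delta_{ij}g'_a\|_2$ for some $\theta\in(0,2]$ that depends only on $m,\eta,h$.

We also have $|\Delta_{ij}g_a|\le C$ and $\|\Delta_{ij}g'_a\|_2^2\le\operatorname{Inf}_i(g'_a)/(\eta h)$. Therefore

$$\sum_{i,j}\mu(j)\|\Delta_{ij}g_a\|_4^4\le C^{2-\theta}\,\Gamma_0\Big(\frac{\max_i\operatorname{Inf}_i(g'_a)}{\eta h}\Big)^{\theta/2}.$$

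Average over edges and layers. Jensen's inequality and (21) give

$$\Theta\le C^{2-\theta}\,\Gamma_0\big(\Gamma_0\zeta/(\eta h)\big)^{\theta/2}.$$

This tends to zero with $\zeta$, uniformly in $R$. In (20), take $n$ large and choose $\zeta$ last. ■

### I. Proof of Theorem 2

Lemma 3 gives the first line of (6). For the second, (9) gives

$$(\tilde{\mathbf A}\mathbf z)_l=(\beta\mathbf{WH}u)(l^+)\ge g(l^+).$$

So $\psi((\tilde{\mathbf A}\mathbf z)_l)\le\psi(u_r(l^-))+\eta^{-2}|Z_l|$. We have $\mathbb Ep_l^{4/3}\le C^{1/3}\epsilon$. Hölder's inequality and Lemmas 6 and 7 now give

$$\mathbb E\big[p_l\,\psi((\tilde{\mathbf A}\mathbf z)_l)\big]\le\langle q,\psi(u_r)\rangle+\eta^{-2}\big(C\epsilon^3\,\mathbb EZ_l^4\big)^{1/4}\le(1+2\delta)\epsilon.$$

Substitute this in (8). Every requirement placed on a constant involves only its predecessors in (7), so the choices are compatible. ■

### J. Proof of Lemma 8

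We use the standard explicit expanders, as in [16]. For each $\lambda>0$ there is a $d_0$ such that, on any number of vertices, one can construct in polynomial time a $d_0$-regular multigraph whose nontrivial normalized eigenvalues have modulus at most $\lambda$.

For each left vertex $a$, put such a graph on the edges incident to $a$. Replace $a$ by one copy for each of these edges. For each arc $(e',e)$ of the expander, join copy $e'$ to $b_e$ with the constraint $\pi_e$. Each old edge produces $d_0$ new edges, so the value does not fall.

Given a labeling of the new game, let $x_i$ be the fraction of copies of $a$ labeled $i$. Let $y_i$ be the fraction of old edges $e$ at $a$ with $\pi_e(\ell(b_e))=i$. By the expander mixing lemma, the satisfied fraction at the copies of $a$ is at most

$$\sum_i\big(x_iy_i+\lambda\sqrt{x_iy_i}\big)\le\max_iy_i+\lambda.$$

So the value rises by at most $\lambda$. Repeat the operation on the right side. All degrees are then at most $d_0^2$. It suffices to start with soundness $\zeta_2/3$ and to take $\lambda=\zeta_2/3$. ■

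### K. Proof of Lemma 9

*Part 1.* Define a sawtooth on $\mathbb Z_m$ by

$$\varsigma(j)=\min\{kj/m,\ k(k-1)(m-j)/m\},\qquad0\le j<m.$$

Its values lie in $[0,k]$, and it changes by at most $\kappa$ in one step. It satisfies $\varsigma(j+m/k)\le\varsigma(j)+1$, with equality for $0\le j\le m-2m/k$.

Let $\ell$ be an optimal labeling. Let $\operatorname{dist}(e)$ be the distance in the line graph from $e$ to the unsatisfied edges. Put

$$\lambda_e=\min\{1,\ (k/m)\operatorname{dist}(e)\},\qquad\chi(e,x)=\lambda_e\,\varsigma(x_{\ell(a_e)}).$$

Smoothness is immediate for the first kind of adjacency. For the other two kinds, $|\lambda_e-\lambda_{e'}|\le k/m$. Either the two arguments of $\varsigma$ agree, or one of the edges is unsatisfied and has $\lambda=0$. In both cases $\chi$ changes by at most $\kappa$.

Since $\lambda_e\le1$, we have $\chi(\sigma y)\le\chi(y)+1$. The fraction of edges with $\lambda_e<1$ is at most $\zeta_1(2\bar d)^{m/k}$, which is at most $1/k$ for small $\zeta_1$. So equality fails on a fraction at most $3/k$.

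*Part 2.* Let $\mathbb T=\mathbb R/\mathbb Z$. We use Austin's theorem [15, Theorem 1.2], in the following rescaled form. For all $K,\gamma>0$ there is an integer $J$, independent of $R$, with this property. Every function on $\mathbb T^R$ that is $K$-Lipschitz for the $\ell_\infty$ metric is within $\gamma$, in $L^1$, of its conditional expectation on some set of at most $J$ coordinates. Take $K=3k^2$ and $\gamma=1/(12k)$.

Choose one incident edge $e$ at each vertex. Use it to define $\chi_a(x)=\chi(e,x)$ at a left vertex $a$, and $\chi_b(x\circ\pi_e)=\chi(e,x)$ at a right vertex $b$. For every edge $e$, both $\chi_{a_e}(x)$ and $\chi_{b_e}(x\circ\pi_e)$ are within $3\kappa$ of $\chi(e,x)$.

Embed $\mathbb Z_m$ in $\mathbb T$ as the multiples of $1/m$. The vertex functions are $K$-Lipschitz on the grid, so they have $K$-Lipschitz extensions to $\mathbb T^R$. Rounding a point to the grid changes an extension by at most $3\kappa/2$. Hence

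$$|\chi_{a_e}(x)-\chi_{b_e}(x\circ\pi_e)|\le9\kappa\quad\text{on }\mathbb T^R.$$

Let $\mathcal J_a,\mathcal J_b$ be the coordinate sets given by Austin's theorem. Choosing labels at random from these sets shows that $\mathcal J_{a_e}$ meets $\pi_e(\mathcal J_{b_e})$ for a fraction at most $J^2\zeta_2$ of the edges. On those edges we use the bound $|\chi(\sigma y)-\chi(y)|\le3k$, which follows from smoothness.

On any other edge, $\chi_{a_e}$ is within $\gamma+9\kappa$, in $L^1$, of a function of the coordinates outside $\mathcal J_{a_e}$. Its conditional expectation on $\mathcal J_{a_e}$ is therefore within $\gamma+9\kappa$ of a constant. So $\chi_{a_e}$ is within $2\gamma+9\kappa$ of that constant. Returning to the grid, $\chi(e,\cdot)$ is within $2\gamma+15\kappa$ of it. As $\sigma$ preserves the uniform measure,

$$\mathbb E|\chi(\sigma y)-\chi(y)|\le4\gamma+30\kappa+3kJ^2\zeta_2.$$

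This is at most $1/k$ when $\zeta_2\le1/(9k^2J^2)$. ■

### L. Proof of Theorem 3

Here $o(1)$ refers to $n\to\infty$ with $k$ and $\tau$ fixed. By Lemma 2, user $l$ has rate $\phi(s_l)$, with $\phi$ as in (13) and

$$s_l=\log\frac{1+z_l}{1+(\mathbf{Az})_l}.$$

*Satisfiable formulas.* Take $\chi$ from Lemma 9. Put $\omega=4ne^{-\kappa\Lambda}$ and $\theta_c=(1+\omega)^{N-c}$, so that $1\le\theta_c\le2$ for large $n$. Set

$$z_{(y,c)}=\theta_c\,e^{\Lambda(\chi(y)+2)}.$$

Each row of $\mathbf A$ has at most $2n$ nonzero entries. For $c<N$, smoothness gives

$$(\mathbf{Az})_{(y,c)}\le(\theta_{c+1}+\omega)\,e^{\Lambda(\chi(\sigma y)+1)}\le\theta_c\,e^{\Lambda(\chi(\sigma y)+1)}\le z_{(y,c)}.$$

For $c=N$, the left side is zero. Thus $\mathbf p=\mathbf z-\mathbf{Az}$ is nonnegative and within the budget.

Put $\Delta(y)=1+\chi(y)-\chi(\sigma y)$, which has mean one. The last display gives $s_{(y,c)}\ge\Lambda\Delta(y)-e^{-\Lambda}$. A user with $\Delta(y)=0$ trivially has rate at least $\Lambda\Delta(y)$. The other users form a fraction at most $3/k$, and by (13) each has rate at least $\Lambda\Delta(y)-e^{-\Lambda}-\log(1/\tau)$. Hence

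$$f^\star\ge\Lambda-(3/k)\log(1/\tau)-o(1). \tag{22}$$

*Unsatisfiable formulas.* Let $\mathbf p$ be feasible, and put $\chi(y,c)=\Lambda^{-1}\log(1+z_{(y,c)})$. Since $\mathbf 1^\top\mathbf z\le2\bar P$, we have $0\le\chi\le k+3$. For $l=(y,c)$ with $c<N$, define the defect

$$d_l=\log(1+(\mathbf{Az})_l)-\Lambda(\chi(\sigma y,c+1)-1),$$

and put $d_l=0$ in layer $N$. For $c<N$, we then have

$$s_l=\Lambda\big(1+\chi(y,c)-\chi(\sigma y,c+1)\big)-d_l. \tag{23}$$

For every column $l'$, $1+(\mathbf{Az})_l\ge A_{ll'}(1+z_{l'})$. This shows that $d_l\ge0$. It also shows that

$$\chi(y',c')\le\chi(\sigma y,c+1)+2\kappa+d_l/\Lambda \tag{24}$$

for every user $(y',c')$ with $y'$ adjacent to $\sigma y$ and $c'\in\{c+1,c+2\}$.

The sum of (23) telescopes, and $s_{(y,N)}=\Lambda\chi(y,N)$. Therefore

$$\mathbb Es_l+\mathbb Ed_l\le\Lambda+\Lambda(k+3)/N=\Lambda+o(1). \tag{25}$$

If $\mathbb Ed_l>\log(1/\tau)$, then $\phi(s)\le s$ already gives $f(\mathbf p)\le\Lambda-\log(1/\tau)+o(1)$.

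Otherwise, at most $nN\log(1/\tau)/(\kappa\Lambda)=o(N)$ layers contain a defect larger than $\kappa\Lambda$. Consider $2\le c<N$ such that neither layer $c-1$ nor layer $c$ contains one. By (24) in layer $c$, the function $\chi(\cdot,c+1)$ is $3\kappa$-smooth. By (24) in layer $c-1$, we have $\chi(y,c)\ge\chi(y,c+1)-3\kappa$ for all $y$. So (23) gives

$$s_{(y,c)}\ge\Lambda\big(1-4\kappa+\chi(y,c+1)-\chi(\sigma y,c+1)\big).$$

By Lemma 9 and Markov's inequality, this is at least $\Lambda/4$ for all but a fraction $2/k$ of the points $y$. For these users, (13) gives $\phi(s_l)\le s_l-\log(1/\tau)+o(1)$. For all other users, $\phi(s_l)\le s_l$. With (25), in both cases,

$$f(\mathbf p)\le\Lambda-(1-2/k)\log(1/\tau)+o(1). \tag{26}$$

Taking $k$ large and then $n$ large in (22) and (26) proves (11). ■
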